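# Potential Boosters Must Descend: A One-Step Test for Continuous Step Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A leveraging algorithm weights the examples using a potential function and chooses each vote using a step rule. The usual way to prove that it boosts is to show that every step lowers the potential. This paper proves a converse. Take any continuously differentiable potential with negative derivative, and any continuous step rule that is positive exactly when the edge is. If the rule raises the potential at even one configuration below the initial potential, then an adversarial weak learner with a fixed edge can keep the error bounded away from zero forever. For nonnegative unbounded potentials, under mild further conditions, a one-step optimization problem determines the worst-case error up to ties.

As applications, we find the exact critical learning rate of gradient boosting for every positive, convex, twice continuously differentiable potential. We also determine which potentials with $0<p''=O(|p'|)$ can be boosted by Newton steps. Unclipped LogitBoost with learning rate $\nu$ has worst-case error $(1+o(1))/\log_2(1/\nu)$ as $\nu\to0$.

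## 1 Introduction

AdaBoost [1] can be read as gradient descent on a potential function of the margins [2, 3], and this reading suggests many other algorithms. Duffy and Helmbold [4] called them *leveraging* algorithms and asked which ones really turn weak learners into strong learners. They showed that sigmoidal potentials do not, while the exponential and logistic potentials do.

Their positive results choose each vote by a bounded line search. The algorithms in common use choose it differently. Gradient boosting can be run with a constant learning rate [5], while LogitBoost, GentleBoost [2] and XGBoost [6] take Newton steps. The boosting property belongs to the potential and the step rule together.

Later work supplies sufficient conditions on the steps. Telgarsky [7] analyzes line searches with shrinkage. Sun *et al.* [8] analyze LogitBoost with clamped probabilities. Nock and Mansour [9] construct steps for very general losses. Zozoulenko *et al.* [10] prove convergence of Newton boosting under strong convexity or with adaptive regularization, and give a divergent example with the loss $\sqrt{1+x^2}$. These convergence proofs all establish a decrease in the loss at each step.

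It is far from clear that such a decrease is needed. On separable data, ordinary gradient descent on the logistic loss converges with *every* constant step size [11], and it becomes faster when the loss is allowed to oscillate [12]. Periodic long steps that break monotonicity also improve the guarantees for smooth convex optimization [13].

In this paper we show that boosting allows none of this. Call a step an *overshoot* if it starts below the initial potential and raises the potential.

- For any continuous step rule that is positive exactly when the edge is, **one overshoot destroys the boosting property** (Theorem 1). The potential need not be convex, and the rule may be used only once in each period of a schedule.
- Under mild further conditions, the worst-case error of the infinite process is, up to ties, the largest error that survives a single overshoot, capped at $1/2$ (Theorem 2).
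- For convex potentials with controlled curvature, and steps that are not too small, there is a sharp critical learning rate. Below it the algorithm boosts in polynomial time, and above it the algorithm does not boost (Theorem 3).

Section 6 computes these quantities for gradient and Newton steps. We know of no earlier general converse of this kind.

The negative results use an adversary, as does Theorem 1 of [4]. Our view of the margins as chips that the adversary moves comes from Freund [14] and Schapire [15]. The new ingredient is a way of steering these chips along level sets of the potential at almost no cost, so that one overshoot can be used again and again. The argument is analogous to the closed-cycle arguments of thermodynamics.

## 2 Boosting and Worst-Case Error

We use the following notation.

- The sample is $(x_1,y_1),\dots,(x_m,y_m)$, with labels $\pm1$.
- Round $t$ produces a $\pm1$ valued base hypothesis $h_t$ and a vote, or *step*, $\alpha_t$.
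- The margin of example $i$ after round $t$ is $u_i=y_i\sum_{s\le t}\alpha_sh_s(x_i)$.
- For the current base hypothesis $h$ we write $z_i=y_ih(x_i)$.
- $\mathrm{err}_t$ is the fraction of the sample with margin at most $0$ after $t$ rounds.
- A *potential* is a $C^1$ function $p:\mathbb R\to\mathbb R$ with $w=-p'>0$.
- The weak learner receives the distribution $D(i)\propto w(u_i)$, and the *edge* of its hypothesis is $\sum_iD(i)z_i$.

**Definition 1** *An $r$-run is an infinite execution of the algorithm in which every base hypothesis has edge at least $r$.*

This is the standing assumption of [4, Section 3]. The weak learner sees the weights and may adapt to the history of the run.

**Definition 2** *An algorithm* boosts *if, for all $r,\epsilon>0$, every $r$-run on every sample reaches $\mathrm{err}_t\le\epsilon$ within $\mathrm{poly}(1/r,1/\epsilon)$ rounds. Its* worst-case error *is*
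$$\mathrm{Err}=\sup\ \inf_{t\ge1}\mathrm{err}_t,$$
*where the supremum ranges over all $r>0$, all samples and all $r$-runs.*

An algorithm that boosts has $\mathrm{Err}=0$. We always have $\mathrm{Err}\le1/2$, since $\mathrm{err}_1<1/2$.

Votes of $T$ hypotheses from a class of VC dimension $d$ have VC dimension $O(dT\log T)$ [1]. For such base classes, Definition 2 therefore gives a strong PAC learner with polynomial sample size. Our negative results bound the true error as well as the training error.

## 3 Leveraging with a Step Rule

A round is described by the empirical distribution of the pairs $(u_i,z_i)$. More generally, a *move* is a compactly supported probability distribution $\mu$ on pairs $(u,z)\in\mathbb R\times\{\pm1\}$. Put
$$\Phi(\mu)=\mathbf E\,p(u),\qquad W(\mu)=\mathbf E\,w(u),\qquad G(\mu)=\mathbf E\,z\,w(u).$$
The edge is $G/W$. When $p$ is $C^2$ we also write $H(\mu)=\mathbf E\,p''(u)$.

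**Definition 3** *A* step rule *is a function $\sigma\ge0$ on moves such that:*

1. *$\sigma$ is weakly continuous on the moves supported in any fixed compact set, and*
2. *$\sigma(\mu)>0$ exactly when $G(\mu)>0$.*

*We write $\mu^+$ for the distribution of the new margin $u+\sigma(\mu)z$.*

An *algorithm* consists of a potential and a finite list of step rules, used cyclically. It starts with all margins equal to zero, so its initial potential is $p(0)$.

Here are three examples, each understood to be zero when $G\le0$. The *gradient rule* is $\nu G$. It is the least squares fit of $h$ to the negative gradient, scaled by a learning rate $\nu$. The *Newton rule* is $\nu G/H$, defined when $p''>0$. For strictly convex $p$, the line search over $[0,1]$ used in [4] is also a step rule.

**Definition 4** *An* overshoot *of a step rule is a move $\mu$ with*
$$\Phi(\mu)<p(0)\qquad\text{and}\qquad\Phi(\mu^+)>\Phi(\mu).$$
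*The* surviving error *of a move is $e(\mu)=\min\{\mathbf P_\mu[u<0],\ \mathbf P_{\mu^+}[u<0]\}$.*

This definition concerns a single step. It does not require that any run reach $\mu$.

## 4 Step Rules that Don't Boost

Call a sample from a finite domain *$\tau$-balanced* if the frequency of every point is within a factor $1\pm\tau$ of uniform.

**Theorem 1** *Suppose that one of the algorithm's step rules has an overshoot. Then there are $r,\epsilon,\tau>0$ and a finite domain with the following property. For every target concept and every $\tau$-balanced sample, there is an $r$-run in which the master hypothesis misclassifies at least an $\epsilon$ fraction of the sample, and of the domain, after every round. In particular, the algorithm does not boost.*

A large sample from the uniform distribution is $\tau$-balanced with high probability. So neither more data nor a clever stopping rule repairs the failure.

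The adversary will trap the potential between an overshoot, which pushes it up, and a second move, which pushes it down.

**Lemma 1** *Let $\mu$ be an overshoot of one of the rules. Let $\pi$ be a move that, under one of the rules, satisfies*
$$\max\{p(0),\Phi(\mu^+)\}<\Phi(\pi^+)<\Phi(\pi).\tag{1}$$
*Then the conclusion of Theorem 1 holds for every $0<\epsilon<\min\{1/2,e(\mu),e(\pi)\}$.*

**Proof:** The adversary may choose the signs $z$ freely, by returning $h=zy$.

*Step 1: curves.* We may assume that $\mu$ and $\pi$ each consist of $N$ atoms of mass $1/N$. We may also assume that each of $\mu,\mu^+,\pi,\pi^+$ has at least $k$ atoms with negative margin, where $\epsilon<k/N<1/2$. Indeed, close weak approximations within a fixed compact set preserve the strict inequalities, and the mass of the open set $\{u<0\}$ is lower semicontinuous.

Let $c^-,c^+,c^1,c^2\in\mathbb R^N$ list the margins of $\mu,\pi,\mu^+,\pi^+$, respectively, in increasing order. For a vector $c$ write $\Phi(c)=\frac1N\sum_gp(c_g)$.

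Fix $R\ge1$ larger than the absolute values of all these margins and larger than the steps taken at $\mu$ and $\pi$. Let $w_-$ and $w_+$ be the minimum and maximum of $w$ on $J=[-R-2,R+2]$. Fix $\beta$, the reciprocal of an integer, with
$$\beta\le\frac{w_-}{2Nw_+}.$$
Let $c^0$ have its first $k$ coordinates equal to $-\theta$ and the others equal to $\theta'$. Choose $0<\theta,\theta'\le\beta/2$ so that $\Phi(c^0)=p(0)$.

The potentials of $c^0,c^1,c^2$ all lie in the interior of $I=[\Phi(c^-),\Phi(c^+)]$. For each of these three vectors $c$, join $c^-$ to $c$, and $c$ to $c^+$, by interpolating the values $p(c_g)$ linearly. Parametrizing by the potential gives a Lipschitz curve
$$\gamma:I\to[-R,R]^N,\qquad\Phi(\gamma(\varphi))=\varphi .$$
Extend $\gamma$ to be constant on either side of $I$. On all three curves, the first $k$ coordinates are at most some $-\theta_0<0$.

The domain consists of $N$ groups of $n$ points. Let $a>0$ be small, put $\tau=a$, and let $n\ge1/a$ be a sufficiently large multiple of $2/\beta$, depending on $a$. Below, $o(1)$ denotes a quantity that tends to zero with $a$, uniformly in the round, the sample and $n$. Each point has frequency $(1+o(1))/(Nn)$.

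Let $v_g$ be the unweighted mean margin of group $g$. The *spread* of a set of points is its largest margin minus its smallest. Every group will always have spread at most $4a$.

*Step 2: small rounds.* To *split* a set at $j$ is to give $z=+1$ to its $j$ points of lowest margin and $z=-1$ to the rest. Two points with the same sign keep their distance. Two points with opposite signs move toward each other, and if they cross they end at most $2\alpha$ apart. So a split with step $\alpha\le2a$ keeps the spread at most $4a$.

Suppose that all margins lie in $[-R-1,R+1]$, and let signs $s_1,\dots,s_{N-1}$ be given. We claim that there is a hypothesis such that:

- its step $\alpha$ lies in $[a,2a]$, and its edge is at least some $r(a)>0$;
- it changes $v_g$ by $s_g\beta\alpha$ for each $g<N$, and keeps all spreads at most $4a$;
- it changes the potential by at most $a\cdot o(1)$ in absolute value.

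Split each group $g<N$ at $n(1+s_g\beta)/2$. By the uniform continuity of $w$ on $J$, these groups together contribute at most
$$\beta w_++o(1)\le\frac{w_-}{2N}+o(1)$$
to $G$ in absolute value. Now split group $N$ at $j$. For small $a$, the choice $j=0$ gives $G<0$, and the choice $j=n$ gives $G\ge w_-/(3N)$.

The moves supported on $J\times\{\pm1\}$ form a compact metrizable space. On this space each of the finitely many rules is uniformly continuous, and is positive exactly where $G>0$. Hence, for small $a$:

(i) $G\ge w_-/(3N)$ implies $\sigma\ge a$;

(ii) $\sigma\ge a$ implies that $G$ is at least a positive number depending on $a$;

(iii) $\sigma\le2a$ implies $G\le o(1)$;

(iv) if $n$ is large enough, changing the sign of one point changes $\sigma$ by at most $a$.

By (i) there is a least $j$ for which $\sigma\ge a$, and by (iv) this $j$ gives $\sigma\le2a$. The edge bound follows from (ii) and $W\le w_+$. The potential changes by $-\alpha(G+o(1))$, which is $a\cdot o(1)$ by (iii). This proves the claim.

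*Step 3: episodes.* An episode follows the curve $\gamma$ through one of $c^0,c^1,c^2$, which we call $c$. Write $\Phi$ for the current potential of the sample, and put
$$d=\max_{g<N}|v_g-\gamma_g(\Phi)|.$$
The episode starts with $\Phi=\Phi(c)+o(1)$, with $d\le\beta$, and with all margins in $[-R-1,R+1]$.

The adversary plays small rounds, taking $s_g=+1$ if $v_g\le\gamma_g(\Phi)$ and $s_g=-1$ otherwise. If $\Phi$ ever leaves $I$, the adversary continues only until the rule belonging to $\mu$ (after an exit at the bottom) or to $\pi$ (after an exit at the top) is due. The episode then ends. This wait is shorter than one period, so $\Phi$ is always within $o(1)$ of $I$.

We check that this play can be sustained. In one round, $v_g$ moves toward its target by between $\beta a$ and $2\beta a$. Since $\gamma$ is Lipschitz, the target moves by $a\cdot o(1)\le\beta a/2$. Therefore
$$d_{\rm new}\le\max\{d-\beta a/2,\ 3a\}.\tag{2}$$
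In particular, $d$ stays at most $\beta$.

Group $N$ is not steered, but the potential determines its position. Both $\frac1N\sum_gp(v_g)$ and $\frac1N\sum_gp(\gamma_g(\Phi))$ equal $\Phi+o(1)$. The margins after the round lie in $J$, so subtracting gives
$$|v_N-\gamma_N(\Phi)|\le N\frac{w_+}{w_-}\,d+o(1)\le\frac12+o(1).\tag{3}$$
Thus all margins again lie in $[-R-1,R+1]$, and Step 2 applies in the next round.

The episode may last forever. If it ends, it has lasted more than $2/a$ rounds, because that many rounds change $\Phi$ by only $o(1)$. By (2), we then have $d\le3a$. By (3), every margin is then within $o(1)$ of the corresponding coordinate of $c^-$ or of $c^+$. This bound does not depend on the error with which the episode began.

*Step 4: large rounds.* When an episode ends at $c^-$, give all points of each group the sign of the corresponding atom of $\mu$. The resulting move is within $o(1)$ of $\mu$. Its edge is therefore bounded below by a positive constant, and its step is within $o(1)$ of the step at $\mu$.

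Each group moves rigidly, so its spread is unchanged. After renumbering the groups, the margins are within $o(1)$ of $c^1$, and a new episode can start. An episode ending at $c^+$ is treated in the same way, using $\pi$ and $c^2$.

*Step 5: the start, and the error.* In each of the first five rounds, give $z=-1$ to the first $k$ groups and split the union of the others as a single set. As the split varies, $G$ goes from a negative value to $(1-2k/N)w(0)+o(1)$. Since $k<N/2$, the argument of Step 2 gives a step in $[a,2a]$ with edge at least $r(a)$.

The first $k$ groups are misclassified after each of these rounds. After the fifth, all margins are within $10a$ of zero, all spreads are at most $4a$, and
$$v_g\le-5a\qquad(g\le k).\tag{4}$$
Since $\theta,\theta'\le\beta/2$, an episode through $c^0$ can start.

Small rounds preserve (4). Indeed, $v_g$ increases only when it is at most its target, and then it ends at most at $-\theta_0+2a$. Condition (4) also holds after every large round, because the first $k$ coordinates of $c^1$ and $c^2$ are at most $-\theta_0$.

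By (4) and the bound on spreads, $k$ whole groups are misclassified after every round. They make up a fraction $k/N$ of the domain and at least $(1-a)k/N$ of the sample. Finally, fix $a$ small enough that this is at least $\epsilon$ and all the estimates above hold. Let $r$ be the smaller of the edge bounds for small and large rounds. ∎

**Proof of Theorem 1:** Let $\mu$ be an overshoot. Mix into it a small mass at $(u,z)=(-1,-1)$. By continuity it remains an overshoot, and now $e(\mu)>0$.

It remains to find $\pi$. Fix $u<0$ below all margins of $\mu^+$, so that $p(u)>M=\max\{p(0),\Phi(\mu^+)\}$. Let $\pi_b$ have all margins equal to $u$ and $\mathbf Ez=b$, where $b\in[0,1]$.

For any one of the rules, $\Phi(\pi_b^+)$ is continuous in $b$. It equals $p(u)$ at $b=0$, and it is less than $p(u)$ at $b=1$. So for some $b\in(0,1)$ it lies strictly between $M$ and $p(u)$. This $\pi_b$ satisfies (1), and $e(\pi_b)\ge(1-b)/2>0$. Apply Lemma 1. ∎

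In the usual setting, the adversary does not even need a memory.

**Corollary 1** *If $p$ is strictly convex and the algorithm has a single step rule, then the run in Theorem 1 can be produced by a weak learner that is a deterministic function of the weighted sample alone.*

**Proof:** Add two points to the domain. In every round give them opposite signs, with $+1$ going to one of lower margin. Their margins are always $u$ and $-u$, where $|u|$ is at most the largest step so far, and hence at most $R$. Their total frequency is $o(1)$, so the proof of Lemma 1 is unaffected.

The ratio $w(u)/w(-u)$ of their weights is strictly monotone in $u$. The distribution $D$ therefore determines $u$, then the normalizing constant, and then every margin.

On a distribution that occurs in the constructed run, let the weak learner return the hypothesis used at its first occurrence. On any other distribution let it return the target concept. By induction, every margin vector that this learner produces was also produced by the constructed run. ∎

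## 5 Step Rules that Boost

We now show that overshoots are essentially the only obstacle, provided the potential keeps growing on badly misclassified examples. Two further conditions on a rule are used.

A rule is *moderate* if, for arbitrarily negative $u$, some move with all margins equal to $u$ lowers the potential with a step of at most $|u|/2$. Every bounded rule is moderate, as the move with $z\equiv+1$ shows.

Suppose that $p$ and $w$ tend to $0$ at $+\infty$. An *extended move* has its margins in some interval $[-R,+\infty]$, with the convention $p(+\infty)=w(+\infty)=0$. A rule is *continuous at infinity* if, for each $R$, it has a finite, weakly continuous extension to the extended moves with $G>0$.

A *weak overshoot* is an extended move with
$$G(\mu)>0,\qquad\Phi(\mu)\le p(0),\qquad\Phi(\mu^+)\ge\Phi(\mu).$$
Let $e^*$ be the supremum of $e(\mu)$ over the overshoots of the algorithm's rules. Let $\bar e^*$ be the same supremum over weak overshoots, with zero margins also counted as errors. An empty supremum is $0$. The two definitions differ only in how they treat ties and infinite margins.

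**Theorem 2** *Suppose that $p(-\infty)=\infty$, that $p$ and $w$ tend to $0$ at $+\infty$, and that the algorithm's rules are moderate and continuous at infinity. Then*
$$\min\{1/2,\ e^*\}\ \le\ \mathrm{Err}\ \le\ \min\{1/2,\ \bar e^*\}.$$

**Proof:** For the lower bound, let $\mu$ be an overshoot. Take a move $\pi$ from the definition of a moderate rule, with $u/2$ negative and below all margins of $\mu^+$. All margins of $\pi^+$ are at most $u/2$. So (1) holds and $e(\pi)=1$, and Lemma 1 applies.

For the upper bound, suppose that some $r$-run has $\mathrm{err}_t\ge\epsilon>\bar e^*$ for all $t$. None of its rounds is a weak overshoot, so by induction its potential decreases at every round. The potential therefore converges. Since $p$ is positive and $p(-\infty)=\infty$, all margins stay above some $-R$.

Pass to a subsequence of rounds that use the same rule and the same signs $z_i$, and along which the margins converge in $[-R,+\infty]^m$. Let $\mu$ be the limiting extended move. At least an $\epsilon$ fraction of its margins are nonpositive, so $G(\mu)\ge rW(\mu)>0$.

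By continuity, the steps converge to the step at $\mu$. Hence $\Phi(\mu^+)=\Phi(\mu)\le p(0)$, and at least an $\epsilon$ fraction of the margins of $\mu^+$ are nonpositive. So $\mu$ is a weak overshoot witnessing $\bar e^*\ge\epsilon$, a contradiction. ∎

For convex potentials we also obtain a polynomial bound on the number of rounds. Given a $C^2$ potential, define
$$L=\sup\{H(\mu):\Phi(\mu)\le p(0)\}.$$
Given a step rule $\sigma$, let $\nu^*$ be the supremum of the rates $\nu\ge0$ for which $\nu\sigma$ has no overshoot.

**Theorem 3** *Let $p$ be positive, convex and $C^2$, with $L<\infty$. Let $\sigma$ be a step rule such that, for some $c>0$, we have $\sigma\ge c\min\{1,G\}$ whenever $\Phi\le p(0)$. Consider the algorithm that cycles through the rules $\nu_1\sigma,\dots,\nu_K\sigma$, with all $\nu_j>0$.*

1. *If $\max_j\nu_j<\nu^*$, it boosts, reaching error $\epsilon$ in $O(1/(r\epsilon)^2)$ rounds. The constant depends only on the algorithm.*
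2. *If $\max_j\nu_j>\nu^*$, it does not boost.*

**Proof:** For a move with $G>0$, let $f(s)=\mathbf E\,p(u+sz)$. This function is convex, with $f'(0)=-G$. So an overshoot at one rate is an overshoot at every larger rate, and part 2 follows from Theorem 1.

For part 1, fix $\nu'$ with $\max_j\nu_j<\nu'<\nu^*$. If $\Phi(\mu)<p(0)$, then $f(\nu'\sigma)\le f(0)$. The same holds when $\Phi(\mu)=p(0)$, by shifting the margins slightly to the right and using continuity. Convexity gives $f\le p(0)$ on $[0,\nu'\sigma]$, and therefore $f''\le L$ on that interval.

Let $\nu$ be the current rate, and put $s=\min\{\nu\sigma,G/L\}$. Then $f(s)\le f(0)-sG/2$. The point $\nu\sigma$ is a convex combination of $s$ and $\nu'\sigma$ in which $s$ has weight at least $1-\nu/\nu'$. Hence
$$f(\nu\sigma)\le f(0)-\Bigl(1-\frac\nu{\nu'}\Bigr)\frac{sG}2 .$$
In particular, the potential never exceeds $p(0)$.

While the error exceeds $\epsilon$, convexity gives $W\ge\epsilon w(0)$, so $G\ge r\epsilon w(0)$. Each such round lowers the potential by $\Omega((r\epsilon)^2)$. The potential is positive, so there are $O(1/(r\epsilon)^2)$ such rounds. ∎

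## 6 Some Gradient and Newton Boosters

We begin with the gradient rule. Here the classical sufficient condition for descent turns out to be necessary for boosting.

**Corollary 2** *Let $p$ be positive, convex and $C^2$. The gradient rule, with any periodic schedule of positive rates, boosts if all the rates are below $2/L$. It does not boost if one of them is above $2/L$. In particular, some learning rate boosts if and only if $p''=O(1+p)$.*

**Proof:** Let $\nu<2/L$, and suppose that $\nu G$ overshoots at some move. With $f$ as above, there is $s\in(0,\nu G)$ such that $f(s)=f(0)$ and $f\le f(0)$ on $[0,s]$. Then $0\le-sG+Ls^2/2$, which contradicts $s<2G/L$. So Theorem 3 gives the first claim.

Now let $\nu>2/L$, allowing $L=\infty$. Choose a distribution of margins with $\Phi\le p(0)$ and $H>2/\nu$. Shift it slightly to the right, so that $\Phi<p(0)$. Let $z$ be independent of $u$, with small mean $b>0$. The step is $\alpha=\nu bW$, and as $b\to0$ Taylor's theorem gives
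$$\Phi(\mu^+)-\Phi(\mu)=-\alpha G+\Bigl(\frac H2+o(1)\Bigr)\alpha^2=\Bigl(\frac H2-\frac1\nu+o(1)\Bigr)\alpha^2>0.\tag{5}$$
Theorem 1 gives the second claim.

If $p''=O(1+p)$, then clearly $L<\infty$. Conversely, suppose that $L<\infty$. Point masses show that $p''(u)\le L$ for $u\ge0$. For $u<0$, put mass $(p(0)-p(1))/p(u)$ at $u$ and the rest at $1$. This has potential at most $p(0)$, so $p''(u)\le Lp(u)/(p(0)-p(1))$. ∎

For the exponential potential $L=1$, so the critical rate is $2$. For the logistic potential the transition is as abrupt as it could be.

**Corollary 3** *For $p(u)=\ln(1+e^{-u})$, the gradient rule has $\mathrm{Err}=0$ when $\nu\le8$, and $\mathrm{Err}=1/2$ when $\nu>8$.*

**Proof:** The rule is bounded and continuous at infinity, so Theorem 2 applies. We have $p''\le1/4$, with equality only at $0$. Hence every extended move satisfies
$$\Phi(\mu^+)<\Phi(\mu)\qquad\text{whenever the step satisfies }0<\alpha\le8G.\tag{6}$$
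So there are no weak overshoots when $\nu\le8$.

When $\nu>8$, put mass $3/4$ at $-\theta$ and mass $1/4$ at $4\theta$. For small $\theta>0$ we have $\Phi=p(0)-\theta/8+O(\theta^2)<p(0)$ and $H>2/\nu$. Then (5) gives an overshoot with $\alpha<\theta$, whose surviving error is $3/4$. ∎

We turn to Newton steps. Duffy and Helmbold observed that their sufficient conditions leave the potential largely unconstrained on misclassified examples. They hoped to use this freedom to avoid concentrating on noisy examples. The next result shows that Newton steps remove it.

**Corollary 4** *Let $p$ be $C^2$, with $p(+\infty)=0$ and $0<p''\le Bw$. Put $b=\inf_up''(u)/w(u)$.*

1. *If $b>0$, the Newton rule boosts for every $\nu\le b/(2B)$, with $\mathrm{err}_t\le\exp(-\nu br^2t/(2B))$.*
2. *If $b=0$, it does not boost for any $\nu>0$.*

**Proof:** Suppose that $b>0$, and let $\rho=G/W$ be the edge. The step satisfies $\nu\rho/B\le\alpha\le\nu\rho/b$, so $B\alpha\le\rho/2\le1/2$. Also $p''(u+v)\le Be^{B|v|}w(u)$. By Taylor's theorem,
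$$\Phi(\mu^+)-\Phi(\mu)\le-\alpha\rho W+\tfrac12e^{1/2}B\alpha^2W\le-\tfrac12\alpha\rho W .$$
Integrating $p''\ge bw$ from $u$ to $+\infty$ gives $w\ge bp$, so $W\ge b\Phi$. Each round therefore multiplies the potential by at most $1-\nu br^2/(2B)$. Part 1 follows, since $\mathrm{err}_t\le\Phi/p(0)$.

Suppose that $b=0$. Choose $u_0$ at which $\kappa=p''(u_0)/w(u_0)\le1/2$ is small, and set
$$v=\frac{\nu}{4(1+B)\kappa},\qquad\delta=\frac{\kappa\,w(u_0)}{w(v)}.$$
Put mass $1$ at $(u_0,+1)$ and mass $\delta$ at $(v,-1)$. Normalizing the masses does not affect the Newton step. We have $G=(1-\kappa)w(u_0)$ and $H\le(1+B)\kappa w(u_0)$, so the step is at least $2v$.

Since $w$ is decreasing, a step of exactly $2v$ changes the potential by at least
$$-2v\,w(u_0)+\delta v\,w(0)=v\,w(u_0)\left(\frac{\nu\,w(0)}{4(1+B)\,v\,w(v)}-2\right).$$
As $\kappa\to0$ we have $v\to\infty$, and $vw(v)\le2p(v/2)\to0$. So the change is positive for small $\kappa$. By convexity, the actual step also raises the potential.

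Finally, scale these two masses down until their potential is below $p(0)/2$, and put the remaining mass at $(U,+1)$. As $U\to\infty$, the values $p(U)$, $w(U)$ and $p''(U)$ tend to zero. For large $U$ we therefore have an overshoot, and Theorem 1 applies. ∎

When $b>0$, an example with negative margin $u$ has weight at least $w(0)e^{b|u|}$. So every Newton booster in this class concentrates exponentially on hard examples.

The logistic potential has $b=0$. This is consistent with [4, Corollary 4], which concerns line search. Theorem 2 tells us how large the resulting error is.

**Corollary 5** *For $p(u)=\ln(1+e^{-u})$, the Newton rule (unclipped LogitBoost) has*
$$\mathrm{Err}=\frac{1+o(1)}{\log_2(1/\nu)}\qquad\text{as }\nu\to0 .$$

**Proof:** The rule is continuous at infinity. It is moderate for $\nu<2$, because a move with all margins equal to $u$ and a small edge changes the potential by $(1/2-1/\nu+o(1))\,p''(u)\alpha^2<0$. So Theorem 2 applies. Write $\Lambda=\ln(1/\nu)$ and fix $0<\eta<1$.

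For the upper bound, take an extended move with $G>0$ and $\Phi\le\ln2$ that has mass at least $(1+\eta)\ln2/\Lambda$ on nonpositive margins. Put $A=\Lambda/(1+\eta/2)$. Since $p(u)\ge|u|$ for $u\le0$, the mass at or below $-A$ is at most $\ln2/A$. So the mass in $(-A,0]$ is at least $\eta\ln2/(2\Lambda)$. Using $p''(u)\ge e^{-|u|}/4$, we obtain
$$\alpha=\frac{\nu G}H\le\frac{8\Lambda e^{A-\Lambda}}{\eta\ln2}\,G .$$
For small $\nu$ this is at most $8G$. By (6), the move is not a weak overshoot. Hence $\bar e^*\le(1+\eta)\ln2/\Lambda$.

For the lower bound, put $A=(1+\eta)\Lambda$ and $\epsilon=(1-\eta)\ln2/A$. Place mass $\epsilon$ at $(-A,+1)$ and mass $1-\epsilon$ at $(A,-1)$. For small $\nu$,
$$\Phi=\epsilon A+p(A)<\ln2,\qquad G=\epsilon-w(A)\ge\epsilon/2,\qquad H\le e^{-A}.$$
The step is at least $\epsilon e^{\eta\Lambda}/2\ge A+2$. It sends mass $1-\epsilon$ to a margin of at most $-2$, so the new potential exceeds $\ln2$. This is an overshoot with surviving error $\epsilon$. Letting $\eta\to0$ completes the proof. ∎

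The effect is visible at ordinary learning rates. For $\nu=0.1$, the last construction with $A=6.9$ and $\epsilon=0.1$ has $\Phi\approx0.691<\ln2$ and step $\alpha\approx9.8$. It is an overshoot, so $\mathrm{Err}\ge0.1$.

The lower bounds on training error also hold when the two leaves $\{h=1\}$ and $\{h=-1\}$ receive separate gradient or Newton steps. Give each example a twin with the opposite label, on which every base hypothesis takes the opposite value. Each leaf then contains one member of every pair, and the two leaf values are exactly $\pm\nu G$, or $\pm\nu G/H$.

## 7 Conclusions

We have shown that, for continuous step rules that are positive exactly when the edge is, descent on the potential is a necessary part of boosting. A weak learner can redistribute the potential among the examples almost freely, so any one step that raises the potential can be exploited indefinitely. Under the conditions of Theorems 2 and 3, this reduces questions about infinite runs to calculations about a single step, which we carried out for gradient and Newton steps.

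The negative results have limits. The adversary sees the weights exactly, and its edge, though fixed, depends on the overshoot and may be very small. We make no claim about weak learners that always maximize the edge, or about those that see only a bounded number of draws from the distribution. Finding the critical learning rate for a prescribed edge remains open.

Algorithms with momentum, and schedules that are not periodic, also lie outside our definition. Their state includes more than the margins and a position in a finite cycle. It would be useful to know whether every booster of this kind must descend on a suitably enlarged potential.
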